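\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\title{Bounding Multimodality in Generative Policies\\ without Gaussian Isoperimetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy learned from demonstrations may have to reproduce several distinct behaviors at a single observation. Mazza et al.\ (2026) proved a dimension-free bound on the number of separated modes that a Lipschitz image of Gaussian noise can represent. Their proof rests on the Gaussian isoperimetric inequality. We give a short, self-contained proof without it. We divide the represented modes into two groups and integrate the derivative of one truncated distance function along a random quarter ellipse, using the classical rotation of Maurey and Pisier. The hypotheses are unchanged, and the bound improves: its coefficient at mass threshold $\tau$ drops from order $\sqrt{\log(1/\tau)}/\tau$ to order $1/\tau$. We also derive their companion information bound for latent-variable policies from one application of $\log x\le x-1$.
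\end{abstract}

\section{Introduction}
\label{sec:intro}

In behavioral cloning, a policy is fitted to the recorded actions of an expert. The expert need not act in the same way each time a situation recurs. An obstacle may be passed on the left in one demonstration and on the right in another, while the average of the two paths hits it. Generative policies are meant to keep such alternatives apart. \emph{Latent-variable policies} decode an action from a learned code, and \emph{action-space generative policies} obtain it as a deterministic function of Gaussian noise.

Mazza et al.~\cite{mazza} prove one main result for each family. Their Proposition~1 bounds from below the information that a code must carry to identify the demonstrated mode. Their Proposition~2 bounds from above the number of modes that a Lipschitz sampler can represent. The second result has the heavier proof. It pulls every mode back to the noise space, enlarges the preimages, applies the Gaussian isoperimetric inequality~\cite{borell,sudakov} to each of them, and inverts the resulting sum with a rational lower bound for the normal distribution function. The closest earlier bounds~\cite{tanielian,salmona} depend on the same isoperimetric theorem. We show that the mode count does not need it.

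\paragraph{Contribution.}
We prove both main results of~\cite{mazza} under their original hypotheses. Our principal contribution is the proof of the mode count, Proposition~\ref{prop:modes}. It uses a single test function, however many modes there are. The only Gaussian inequality involved is the Maurey--Pisier estimate~\cite{pisier}, which follows from rotation invariance and the fundamental theorem of calculus, and which we prove in full in a few lines. The only estimate needed for the normal distribution function is $e^{-x^2/2}\le1$. For the information bound, Proposition~\ref{prop:info}, we adapt a standard variational argument. One calculation replaces two data-processing steps, Fano's inequality, a monotonicity argument and a decomposition of the Kullback--Leibler (KL) regularizer.

\paragraph{Structure of the paper.}
Section~\ref{sec:background} recalls the model. Section~\ref{sec:results} states the two bounds and explains the idea behind each, and Section~\ref{sec:conclusion} discusses their scope. Appendices~\ref{app:known} and~\ref{app:proofs} contain the complete proofs. Appendix~\ref{app:related} reviews earlier work and the origin of the tools.

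\section{Background}
\label{sec:background}

The setting is that of~\cite{mazza}. General conventions are collected in Appendix~\ref{app:known}.

\paragraph{Multimodal imitation learning.}
An expert state--action pair $(S,A)$ has law $p_{\mathcal D}$, and actions belong to a metric space $(\mathcal A,d_{\mathcal A})$. At a state $s$, the conditional law $p_{\mathcal D}(\cdot\mid s)$ is carried by finitely many measurable sets $C_1(s),\dots,C_{\mathsf K(s)}(s)$, called \emph{modes}. When $\mathsf K(s)\ge2$, they are required to satisfy
\[
\Delta(s):=\min_{k\ne k'}\dist\bigl(C_k(s),C_{k'}(s)\bigr)>0 .
\]
The \emph{mode label} $M$ is the unique index with $A\in C_M(S)$.

\paragraph{Conditional latent-variable policies.}
During training, an encoder draws a code $Z\sim q_\phi(\cdot\mid A,S)$ in $\R^{\mathsf d_z}$, and a decoder returns the action $f_\theta(Z,S)$. At deployment the code comes from a prior $p_\psi(\cdot\mid S)$ instead. Probabilities involving $Z$ always refer to the training law.

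\paragraph{Action-space generative policies.}
A sampler is a map $G_{\theta,s}:\R^d\to\mathcal A$. Its policy $\pi_\theta(\cdot\mid s)$ is the law of $G_{\theta,s}(U)$ for $U\sim\mathcal N(0,I_d)$.

\section{Main Results}
\label{sec:results}

\paragraph{Multimodality in latent-variable policies.}
The probability that the decoder misses the demonstrated mode at state $s$ is
\[
\rho(s):=\Pr\bigl(f_\theta(Z,s)\notin C_M(s)\bigm| S=s\bigr).
\]
With $H_b$ the binary entropy, put
\[
F(s):=H_b(\rho(s))+\rho(s)\log(\mathsf K(s)-1),
\qquad
B_\rho:=H(M\mid S)-\E F(S),
\]
where $F(s):=0$ if $\mathsf K(s)=1$.

\begin{proposition}[Information bound; {\cite[Proposition~1]{mazza}}]
\label{prop:info}
Suppose that $\rho(s)\le1-1/\mathsf K(s)$ for almost every $s$ with $\mathsf K(s)\ge2$. Then every conditional law $r(\cdot\mid s)$ on the latent space satisfies
\begin{equation}
\label{eq:info}
\E\,\KL\bigl(q_\phi(\cdot\mid A,S)\,\big\|\,r(\cdot\mid S)\bigr)\ge B_\rho .
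\end{equation}
In particular, $I(A;Z\mid S)\ge B_\rho$ and $\E\,\KL\bigl(q_\phi(\cdot\mid A,S)\,\|\,p_\psi(\cdot\mid S)\bigr)\ge B_\rho$.
\end{proposition}

The proof, in Appendix~\ref{app:info}, gives weight $1-\rho$ to the mode containing the decoded action, if there is one, and weight $\rho/(\mathsf K-1)$ to every other mode. The hypothesis on $\rho$ says precisely that these weights sum to at most one even when the decoded action lies in no mode. Corollaries~1 and~2 of~\cite{mazza}, on exact recovery and on collapse under strong regularization, follow from the proposition as they do there.

\paragraph{Multimodality in action-space generative policies.}
For a sampler, we count the modes that receive appreciable mass and record how much mass falls outside all modes.

\begin{definition}[\cite{mazza}]
A mode $C_k(s)$ is \emph{$\tau$-represented} if $\pi_\theta(C_k(s)\mid s)>\tau$. The number of such modes is $N_\theta^{(\tau)}(s)$. The \emph{bridge mass} is
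\[
b_\theta(s):=1-\sum_{k=1}^{\mathsf K(s)}\pi_\theta(C_k(s)\mid s).
\]
\end{definition}

If $\mathsf K(s)=1$, the count is at most one and there is nothing to bound.

\begin{proposition}[Mode count]
\label{prop:modes}
Let $\mathsf K(s)\ge2$ and $\tau\in(0,1)$, and suppose that $G_{\theta,s}$ is $L_{\theta,s}$-Lipschitz. Then
\begin{equation}
\label{eq:bridge}
\biggl\lfloor\frac{N_\theta^{(\tau)}(s)}{2}\biggr\rfloor\,\tau\,\Delta(s)
\le\sqrt{\frac\pi2}\;L_{\theta,s}\,b_\theta(s).
\end{equation}
As a consequence,
\begin{equation}
\label{eq:count}
N_\theta^{(\tau)}(s)\le
1+\left\lfloor
\frac{2\bigl(\sqrt{2\pi}\,|\Phi^{-1}(\tau)|+1\bigr)}{\sqrt{2\pi}\,\tau}\,
\frac{L_{\theta,s}}{\Delta(s)}
\right\rfloor .
\end{equation}
\end{proposition}

Inequality~\eqref{eq:count} is Proposition~2 of~\cite{mazza}. The proof, in Appendix~\ref{app:modes}, considers the distance from the generated action to one half of the represented modes, capped at $\Delta(s)$. This function equals $0$ on that half and $\Delta(s)$ on all other modes, so its mean absolute difference at two independent noise samples is at least the left side of~\eqref{eq:bridge}. It can vary only on the bridge, so the same mean is at most the right side.

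For $\tau<1/2$, the proof shows that the coefficient of $L_{\theta,s}/\Delta(s)$ in~\eqref{eq:count} can be lowered to $\sqrt{2\pi}(1-2\tau)/\tau$. At the threshold $\tau=0.01$ used in the experiments of~\cite{mazza}, it falls from about $545$ to about $246$.

\begin{remark}
The constant $\sqrt{\pi/2}$ in~\eqref{eq:bridge} cannot be reduced. Take the identity sampler on $\R$, the modes $(-\infty,-a]$ and $[a,\infty)$, and $\tau=\Phi(-2a)$. Both modes are $\tau$-represented, and both sides of~\eqref{eq:bridge} equal $a+o(a)$ as $a\downarrow0$.
\end{remark}

\begin{remark}
If one grants Gaussian isoperimetry, the deduction in~\cite{mazza} can also be shortened. Isoperimetry applied to just two represented modes gives $\Delta(s)\le2|\Phi^{-1}(\tau)|L_{\theta,s}$, and multiplying by $(N_\theta^{(\tau)}(s)-1)\tau\le1$ gives~\eqref{eq:count}. That route leaves all of the work inside the cited theorem, and we do not use it.
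\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Each of the two bounds of~\cite{mazza} follows from one explicit test function. For latent-variable policies it is a weighting of the modes determined by the decoder. For action-space policies it is a truncated distance to half of the represented modes. The mode count is independent of the noise dimension because the component of a standard Gaussian vector in any fixed direction is a standard normal variable.

\paragraph{Limitations and future work.}
The results are necessary conditions on a policy and do not describe what training will find. We also do not reprove the supplementary stretch--bridge inequality in the appendix of~\cite{mazza} (Corollary~3 there), which is not needed for either main result. Our lower bound~\eqref{eq:bridge} on $L_{\theta,s}b_\theta(s)$ is better than theirs for two modes and $\tau$ near $1/2$, but weaker by a factor of order $\sqrt{\log(1/\tau)}$ as $\tau\to0$. It would be interesting to recover that factor with an equally short argument.

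\appendix

\section{Notation, Definitions, and Known Results}
\label{app:known}

We write $\|\cdot\|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, and $\dist$ for the infimum of $d_{\mathcal A}$ between two sets or between a point and a set. Logarithms are to base $e$, with $0\log0=0$. The letter $H$ denotes Shannon entropy, and $H_b(p)=-p\log p-(1-p)\log(1-p)$. The difference defining $B_\rho$ is assumed not to be $\infty-\infty$. We set $\KL(\mu\|\nu)=\int\log(d\mu/d\nu)\,d\mu$ if $\mu\ll\nu$, and $+\infty$ otherwise. If $\bar q(\cdot\mid s)$ is the law of $Z$ given $S=s$, the conditional mutual information is, by definition,
\begin{equation}
\label{eq:mi}
I(A;Z\mid S)=\E\,\KL\bigl(q_\phi(\cdot\mid A,S)\,\big\|\,\bar q(\cdot\mid S)\bigr).
\end{equation}

We use two textbook facts about Lipschitz functions. A Lipschitz function on an interval is the integral of its derivative. An $L$-Lipschitz function $h:\R^d\to\R$ is differentiable almost everywhere, with $\|\nabla h\|\le L$ (Rademacher's theorem). Both are only conveniences; see Remark~\ref{rem:smooth}.

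The following lemma and its proof are due to Maurey and Pisier~\cite{pisier}; see also~\cite[Section~1]{bobkovvolzone}.

\begin{lemma}[Maurey--Pisier]
\label{lem:rotation}
If $h:\R^d\to\R$ is Lipschitz and $U,V\sim\mathcal N(0,I_d)$ are independent, then
\[
\E|h(V)-h(U)|\le\sqrt{\pi/2}\;\E\|\nabla h(U)\| .
\]
\end{lemma}

\begin{proof}
The path $U_t=U\cos t+V\sin t$, $0\le t\le\pi/2$, runs from $U$ to $V$ with velocity $V_t=-U\sin t+V\cos t$. By rotation invariance, $(U_t,V_t)$ has the law of $(U,V)$ for each $t$. In particular, by Fubini's theorem, almost surely $h$ is differentiable at $U_t$ for almost every $t$. Integrating the derivative of $t\mapsto h(U_t)$ gives
\[
\E|h(V)-h(U)|
\le\int_0^{\pi/2}\E\bigl|\langle\nabla h(U_t),V_t\rangle\bigr|\,dt
=\frac\pi2\,\E\bigl|\langle\nabla h(U),V\rangle\bigr|
=\frac\pi2\sqrt{\frac2\pi}\;\E\|\nabla h(U)\| .
\]
The last equality holds because, given $U$, the inner product is centered normal with standard deviation $\|\nabla h(U)\|$.
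\end{proof}

\section{Proofs}
\label{app:proofs}

\subsection{Latent-Variable Information Bound}
\label{app:info}

\paragraph{Proof of Proposition~\ref{prop:info}.}
Condition on $S=s$ and drop $s$ from the notation. Put $D:=\E\,\KL(q_\phi(\cdot\mid A)\,\|\,r)$. We show that $H(M)\le D+F$. This is clear if $\mathsf K=1$ or $D=\infty$. Otherwise, for almost every $a$, the law $q_\phi(\cdot\mid a)$ has a density $\ell(a,\cdot)$ with respect to $r$, and $D=\E\log\ell(A,Z)$.

Let $p_k:=\Pr(M=k)$, and define
\[
w_k(z):=
\begin{cases}
1-\rho, & f_\theta(z)\in C_k,\\
\rho/(\mathsf K-1), & f_\theta(z)\notin C_k,
\end{cases}
\qquad\qquad
T:=\frac{w_M(Z)}{p_M\,\ell(A,Z)} .
\]
The sum $\sum_kw_k(z)$ equals $1$ if $f_\theta(z)$ lies in a mode, and equals $\mathsf K\rho/(\mathsf K-1)\le1$ if it does not. The two cases in $w_M(Z)$ occur with probabilities $1-\rho$ and $\rho$. Hence $\E\log w_M(Z)=-F$, and $0<T<\infty$ almost surely, even if $\rho=0$. In the expectation of $T$, the factors $p_M$ and $\ell$ cancel against the law of $(A,Z)$, leaving
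\[
\E T\le\int\sum_kw_k(z)\,r(dz)\le1 .
\]
Since $\log x\le x-1$,
\[
H(M)-F-D=\E\log T\le\E T-1\le0 .
\]
Averaging $H(M)\le D+F$ over the state proves~\eqref{eq:info}. The two special cases are $r=\bar q$, by~\eqref{eq:mi}, and $r=p_\psi$.
\qed

\subsection{Action-Space Generative Policies}
\label{app:modes}

\paragraph{Proof of Proposition~\ref{prop:modes}.}
Write $G,L,\Delta,N,b$ for the quantities at the fixed state. Both claims are trivial if $N\le1$, so let $N\ge2$. Let $C$ be the union of $n:=\lfloor N/2\rfloor$ of the $\tau$-represented modes, and define
\[
h(u):=\min\bigl\{\Delta,\ \dist(G(u),C)\bigr\}.
\]
This function is $L$-Lipschitz and takes values in $[0,\Delta]$. It equals $0$ when $G(u)\in C$, and it equals $\Delta$ when $G(u)$ lies in any other mode.

Let $U,V\sim\mathcal N(0,I_d)$ be independent. Since $N-n\ge n$, each of the events $\{h(U)=0\}$ and $\{h(U)=\Delta\}$ has probability at least $n\tau$. By independence,
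\begin{equation}
\label{eq:lower}
\E|h(V)-h(U)|\ge n\tau\,\E[h(V)]+n\tau\,\E[\Delta-h(V)]=n\tau\Delta .
\end{equation}
Whenever $G(u)$ lies in a mode, $h$ attains its minimum or maximum at $u$, so $\nabla h(u)=0$ if the gradient exists. The remaining points have Gaussian measure $b$. Lemma~\ref{lem:rotation} therefore gives
\begin{equation}
\label{eq:upper}
\E|h(V)-h(U)|\le\sqrt{\pi/2}\;Lb .
\end{equation}
Together, \eqref{eq:lower} and~\eqref{eq:upper} prove~\eqref{eq:bridge}.

Finally, two modes have mass above $\tau$, so $\tau<1/2$ and $b\le1-2\tau$. With $x_\tau:=|\Phi^{-1}(\tau)|$, we obtain
\[
(N-1)\tau\Delta\le2n\tau\Delta
\le\sqrt{2\pi}\,(1-2\tau)L
=L\int_{-x_\tau}^{x_\tau}e^{-x^2/2}\,dx
\le2x_\tau L .
\]
The coefficient of $L/\Delta$ in~\eqref{eq:count} is $(2x_\tau+\sqrt{2/\pi})/\tau$, which exceeds $2x_\tau/\tau$. As $N-1$ is an integer, \eqref{eq:count} follows.
\qed

\begin{remark}[Smooth functions suffice]
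\label{rem:smooth}
To avoid almost-everywhere differentiation, take $\varepsilon>0$ with $2L\varepsilon<\Delta$. Clip $h$ to $[L\varepsilon,\Delta-L\varepsilon]$ and convolve with a smooth probability density supported in the ball of radius $\varepsilon$ about the origin. The result $h_\varepsilon$ is smooth and $L$-Lipschitz, and it still attains its minimum or maximum wherever $G(u)$ lies in a mode. The smooth case of Lemma~\ref{lem:rotation} thus gives~\eqref{eq:upper} for $h_\varepsilon$. Since $|h_\varepsilon-h|\le2L\varepsilon$, letting $\varepsilon\to0$ gives it for $h$.
\end{remark}

\section{Related work}
\label{app:related}

The model and the two bounds reproved here are due to Mazza et al.~\cite{mazza}. Before them, Tanielian et al.~\cite{tanielian} used Gaussian isoperimetry to bound the precision of a Lipschitz generator on a disconnected target. Salmona et al.~\cite{salmona} used it to bound the total variation distance and KL divergence to a multimodal target from below. The partitions of the noise space induced by such generators are studied by Issenhuth et al.~\cite{issenhuth} and Wang~\cite{wang}. Closer to our method, Tam et al.~\cite{tam} use Gaussian Poincar\'e inequalities to obtain lower bounds on the Jacobian of a generator from moments of its target. We are not aware of an earlier proof of~\eqref{eq:count} that avoids the isoperimetric theorem.

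Our tools are classical. Lemma~\ref{lem:rotation} is the Gaussian $L^1$ Poincar\'e inequality of~\cite{pisier}, whose method is surveyed and extended by Bobkov and Volzone~\cite{bobkovvolzone}. Testing a Poincar\'e inequality on a truncated distance is a standard way to control separated sets; see Gromov and Milman~\cite{gromov} and, for the $L^1$ theory, Bobkov and Houdr\'e~\cite{bobkovhoudre}. What we add is the observation that, once the represented modes are split in half, this elementary inequality already yields~\eqref{eq:count} for every $\tau$, with a smaller coefficient.

The proof of Proposition~\ref{prop:info} is an instance of the variational lower bound on mutual information associated with Barber and Agakov~\cite{barber}, with the weights that underlie Fano's inequality. General forms of that inequality are given in~\cite{braun,gerchinovitz}. The only adjustment made here is to let the weights sum to less than one, which covers decoded actions outside every mode.

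\end{document}
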